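# Control of Live and Non-Interferent Timed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of timed automata for *strong non-deterministic non-interference* (SNNI) when the controlled system must also make progress. A controller sees the whole run and may enable several dated actions at once. It must never block, it must make the system SNNI, and all the infinite runs it allows must satisfy an ω-regular objective, such as the divergence of time. We prove that the existence of such a controller is decidable when the low part of the system (the part reachable without high-level actions) has a known bounded *width*, i.e., can be in boundedly many states after each observation. The rest of the system is an arbitrary timed automaton. This covers all finite automata, and low parts that are deterministic, event-recording, integer-reset, or strongly non-Zeno without silent resets. We give the exact complexity for these classes. For low parts with one clock and no silent edge, whose width may be unbounded, we prove that the problem is decidable for safety objectives and undecidable for reachability and for time divergence.

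**Index Terms.** Non-Interference, Timed Automata, Liveness, Parity Games, Control.

## I. Introduction

A system is SNNI [2] if everything that a low-level user can observe can also happen without any high-level action. In a timed system this user sees the dates of events as well as their order. When a system is not SNNI, one would like to repair it automatically by restricting its controllable actions.

Benattar, Cassez, Lime and Roux [1] solved this control problem for the class *dTA* of timed automata whose low part is deterministic, and for finite automata. They compute a most permissive controller by iterating safety games. As they point out, their controllers may disable everything, whereas controllers are usually expected to preserve some liveness. A positive answer thus does not guarantee that the repaired system still serves requests, or even that time can diverge in it.

The two requirements pull in opposite directions. SNNI forces the controller to *add* runs, because each observation needs an innocent explanation. Liveness forces it to *remove* runs. Infinitely many explanations, each harmless, can converge to an infinite run that violates the objective. There is then no largest solution to compute, and even finite automata may need controllers with infinite memory. In this paper we solve the problem with both requirements.

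***Related Work.*** Control for timed non-interference was introduced in [3], and [4] surveys the area. Recent work on timed control addresses execution-time opacity [5], [6] and opacity with buffering [7]. To our knowledge, timed SNNI control has not been solved with ω-regular objectives, nor for non-determinizable low parts.

In the untimed setting, the opacity control of [8] has no liveness objective. Synthesis from HyperLTL is undecidable in general [9]. The decidable control problem of [10] only deletes transitions of the plant, so its controllers have no memory. Privacy against an observer who knows a *deterministic* implementation is left open in [11]; that question differs from ours, since our controllers are set-valued. That parity games may have no most permissive strategy is shown in [12].

We borrow several ideas. The width hypothesis is close to the clock-boundedness condition of [13]. We use the signatures of [14]. Keeping one predecessor per state is familiar from the complementation of Büchi automata [15], although we select it by its future and not by its past. The one-clock results use the well-quasi-order of [16], and the observation of [17] that a lossy computation in bounded space eventually stops losing. Other one-clock synthesis problems are studied in [18].

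***Our Contribution.*** We work with fully observing controllers that propose sets of dated actions (Section II). Our results are the following.

1. We define a game of perfect information, the *alibi game*, which characterizes SNNI control with an ω-regular objective when the low part has bounded width. Solving it decides the problem for these systems, and gives a sound test for all timed automata (Theorem 1).
2. We determine the complexity for the standard classes of bounded width (Theorem 2). For *dTA*, parity objectives come at no extra cost. For finite automata with LTL objectives the problem is 3EXPTIME-complete, one exponential above LTL control alone.
3. For low parts with one clock and no silent edge, control with safety objectives is decidable (Theorem 3), although these automata cannot be determinized.
4. For the same class, requiring only that time diverges, or only that a target is reached, makes the problem undecidable (Theorem 4).

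***Organization of the paper.*** Section II fixes the model and Section III states the problem. Section IV introduces the alibi game. Section V treats bounded width and Section VI the one-clock case. Section VII concludes.

## II. Preliminaries

A timed automaton (TA) $A=(Q,q_0,X,\Sigma,E,Inv)$ is defined as in [1], [19]. Guards are conjunctions of constraints $x\bowtie c$, and invariants are conjunctions of upper bounds. Constants are integers written in binary, and $M\ge 1$ bounds them all.

The alphabet is partitioned into *high*, *low* and *silent* actions, $\Sigma=\Sigma_h\uplus\Sigma_l\uplus\Sigma_s$. Silent actions are invisible but not secret. The alphabet is also partitioned into *controllable* and *uncontrollable* actions, and $\varepsilon$ is silent and uncontrollable. The *low part* of $A$ is the sub-automaton reachable from $q_0$ by edges that are not high. We view a finite automaton as a TA in which time cannot pass.

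We use absolute dates. A *state* is a triple $s=(q,t,r)$, where $t$ is the current date and $r(x)$ is the date of the last reset of $x$. We put $r(x)=\bot$ if the value of $x$ exceeds $M$. The *stamps* of $s$ are $t$ and the dates $r(x)\ne\bot$. The initial state $s_0$ has location $q_0$ and all stamps $0$.

**Definition 1 (Moves).** A *move* from $(q,t,r)$ is one of the following, subject to the usual conditions on guards and invariants:

- an edge of $A$, taken at a date $t'$ with $t\le t'<\lfloor t\rfloor+1$;
- a *tick*, which waits until the date $\lfloor t\rfloor+1$ and takes no edge.

Ticks are uncontrollable. A *run* is a sequence of consecutive moves from $s_0$.

Ticks only cut long delays at integer dates. In particular, waiting forever is an infinite run.

**Definition 2 (Controllers).** The *decisions* at a state $s$, and their *outcomes*, are as follows.

- The pair $(t',a)$ is a decision if $a$ is controllable and some $a$-move is possible at date $t'$. Its outcomes are the $a$-moves at date $t'$ and the uncontrollable moves at dates $\le t'$.
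- The symbol $\lambda$ ("do nothing") is a decision if, however long one waits from $s$, an uncontrollable move remains possible then or later. Its outcomes are all the uncontrollable moves from $s$.

A *controller* $C$ maps each finite run to a set of decisions at its last state. The finite runs of $C(A)$ are generated from the empty run by extending $\rho$ with any outcome of a decision in $C(\rho)$. An infinite run belongs to $C(A)$ if all its finite prefixes do. The controller is *non-blocking* if $C(\rho)\neq\varnothing$ for every finite run $\rho$ of $C(A)$.

**Remark 1.** On finite automata, non-blocking controllers yield exactly the deadlock-free controlled systems of [1]. In dense time, [1] enables actions instant by instant. We instead let the controller propose dated actions, as in [20], so a set of proposed dates need not contain its supremum. All our results refer to Definition 2.

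An *objective* $\Omega$ is an ω-regular set of sequences of letters (action or tick, location reached). It is given by a deterministic parity automaton $P$ or by an LTL formula $\varphi$. *Time divergence* is the objective "infinitely many ticks". Conditions that excuse Zeno runs caused by the environment [20] are ω-regular as well.

A formula $\varphi$ can be translated into a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities [21], [22]. We record the state of $P$ in the locations of $A$, letting ticks update it too. Each move then has a *priority*, and an infinite run is *accepted* if the largest priority occurring infinitely often is even.

A *warp* is an increasing bijection $g$ of $\mathbb R$ with $g(0)\in\mathbb Z$ and $g(t+1)=g(t)+1$ (compare [23]). Warps act on states, moves and decisions through their dates, which we allow to be arbitrary reals. They preserve constraints $t-t'\bowtie c$, and hence moves, decisions, outcomes and priorities. Two finite tuples of dates are in the same *orbit* under warps iff their integer parts differ by a common shift, the same entries are integers, and their fractional parts are in the same order. Orbits are thus a form of the regions of [19].

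## III. The Live SNNI Control Problem

Low actions and ticks are *visible*. The *observation* of a run is the sequence of its visible moves, each reduced to its date and its action. The ticks that precede a move are determined by its date, so they reveal nothing more than the low timed word. A run is *clean* if it contains no high action. The language inclusion defining SNNI [1, Proposition 1] therefore reads as follows.

**Definition 3.** $C(A)$ is *SNNI* if, for each of its runs that ends with a low action, it has a clean run with the same observation.

A *solution* is a non-blocking controller $C$ such that $C(A)$ is SNNI and all the infinite runs of $C(A)$ satisfy $\Omega$. The problem we study is:

$$\textit{Given } A \textit{ and } \Omega\textit{, is there a solution?}\tag{Live-CP}$$

### A. Preliminary Remarks

The two requirements cannot be treated separately, even in *dTA*.

**Example 1.** Location $q_0$ has a loop labelled by a controllable low action $a$. An uncontrollable high action $h$ leads from $q_0$ to $q_1$, where time cannot pass and the only edge is an $a$ to a sink.

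This automaton is SNNI, and from each of its states a controller can make time diverge. Pruning the states that are losing for either requirement therefore removes nothing. Yet no controller achieves both. If the clean run $a^n$ at date $0$ is allowed, then so is $a^nha$ at date $0$, and SNNI demands the clean run $a^{n+1}$ at date $0$. Hence the Zeno run $a^\omega$ is allowed.

The next example shows why silent moves need special care.

**Example 2.** Consider the finite automaton with edges

$$q_0\xrightarrow{h}q_2,\quad q_2\xrightarrow{a}q_2,\quad q_0\xrightarrow{\varepsilon}q_1,\quad q_1\xrightarrow{a}q_1,\quad q_1\xrightarrow{b}q_3,\quad q_3\xrightarrow{b}q_3,$$

where $a$ and $b$ are low and controllable and $h$ is high and uncontrollable. The objective is not to stay in $q_1$ forever. SNNI demands a clean run for every $a^n$, so there is no solution.

Now add an $\varepsilon$-loop on $q_0$. The controller that allows $n$ occurrences of $a$ in $q_1$ after $n$ turns of this loop is a solution. No finite-memory controller is one, by pumping in $q_1$.

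In a timed version, the date of a silent move can play the role of the loop: the controller allows $n$ occurrences of $a$ if this date is a rational with denominator $n$.

### B. Width

For an observation $w$, a *$w$-run* is a clean run with observation $w$ that is empty or ends with a visible move.

**Definition 4.** The *width* of $A$ (resp. of a controller $C$) is the supremum, over all $w$, of the number of states in which the $w$-runs of $A$ (resp. of $C(A)$) end.

The width depends only on the low part. The set of states compatible with $w$ after high actions may well be uncountable.

**Lemma 1.** *The width of $A$ is at most:*

*(a) $1$, if the low part is deterministic and has no silent edge (the class dTA);*

*(b) $|Q|$, if the low part has* action-determined resets*: edges with the same action reset the same clocks, and silent edges reset none;*

*(c) $|Q|(M+2)^{|X|}$, if the low part resets clocks only at integer dates;*

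*(d) $|Q|\,(|Q|(M+1)+2)^{|X|}$, if the low part is* strongly non-Zeno *(every cycle of edges takes at least one time unit) and its silent edges reset no clock.*

*Recording the state of $P$ multiplies these bounds by at most $|P|$, and does not change (a).*

*Proof.* In case (a), $w$ determines the last state and the word read by $P$. In case (b), it determines all stamps. In case (c), each $r(x)$ is $\bot$ or one of at most $M+1$ integers. In case (d), each $r(x)$ is $\bot$, $0$, or the date of a low action in the last $M$ time units, and there are at most $|Q|(M+1)$ such actions. ∎

Class (b) contains all finite automata and the event-recording automata.

## IV. The Alibi Game

In the game, Eve controls one run and keeps a finite stock of clean runs with the same observation. Adam may at any time abandon the current run and ask her to control one of the clean runs instead.

### A. Definition of the Game

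A *step* is a triple $(s,d,m)$, where $m$ is an outcome of the decision $d$ at $s$. A *segment* is a finite sequence of consecutive steps whose last move is visible and whose other moves are silent. Its *priority* is the largest priority of its moves.

**Definition 5.** Let $S$ be a finite set of states. A segment that starts in $S$ is *prolific* for $S$ if one of the following holds.

- **(P1)** Two of its steps start in the same state, and the largest priority on the cycle between them is even.
- **(P2)** One of its silent moves has a non-integer date that is not congruent modulo 1 to any stamp of $S$ or of the end state of the segment.

These are the two situations of Example 2. A *variant* of a prolific segment is obtained in case (P1) by repeating the cycle, and in case (P2) by applying a warp that fixes the stamps of $S$ and of the end state. A variant has the same first state, end state and observation as the original.

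The *credit* of a segment is the maximum of its length and of the denominators of the rational dates of its moves. Every prolific segment has variants of arbitrarily large credit. Indeed, in case (P2) the date in question can be warped to any nearby rational.

**Definition 6 (The game $G_k$).** Let $1\le k\le\infty$. A *position* is a triple $(S,s,d)$, where $S$ is a finite set of at most $k$ states and $d$ is a decision at $s$. Eve first chooses a decision $d_0$ at $s_0$, and the play starts from $(\{s_0\},s_0,d_0)$. A round from $(S,s,d)$ is played as follows.

1. Adam chooses an outcome $m$ of $d$, leading to a state $s'$. Eve chooses a decision $d'$ at $s'$. If $m$ is not visible, the next position is $(S,s',d')$.
2. If $m$ is visible, Eve also chooses a *cover*. This is a finite set of at most $k$ segments that start in $S$, have the same observation as $m$, and have distinct end states. It must be non-empty if $m$ is a low action. Eve may *mark* any of these segments that are prolific for $S$. Let $S'$ be the set of their end states.
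3. Adam then either *commits*, moving to $(S',s',d')$, or *jumps*. To jump, he chooses a step $(u,e,\cdot)$ of a segment of the cover and a warp $g$ fixing the stamps of $S$, and moves to $(S,g(u),g(e))$.

A *thread* of a play is a sequence $\sigma_1\sigma_2\cdots$, where $\sigma_i$ belongs to the $i$-th committed cover and ends where $\sigma_{i+1}$ starts. Eve loses if she cannot move. She wins an infinite play if both of the following hold.

- **(W1)** If there are finitely many jumps, then the priorities of Adam's moves $m$ satisfy the parity condition.
- **(W2)** Every infinite thread is accepted or contains a marked segment.

The *observation* of a finite play is the sequence of observations of its committed covers. Each state of the current set $S$ is the end of exactly one thread of full length. The moves of this thread form a clean run whose observation is that of the play.

### B. From a Solution to a Strategy

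Let $C$ be a solution and let $T$ be the set of finite runs of $C(A)$. For an odd priority $c$, write $\rho\succ_c\rho'$ if $\rho'\in T$ extends $\rho$ by a non-empty sequence of moves with largest priority $c$. This relation is well-founded, as all infinite runs of $C(A)$ are accepted. Let $r_c(\rho)$ be the ordinal rank of $\rho$ for $\succ_c$.

The *signature* of $\rho$ is the tuple of the $r_c(\rho)$, listed by decreasing $c$. Let $\mathrm{sig}_c(\rho)$ be its part for the priorities $\ge c$. Tuples are compared lexicographically.

**Lemma 2.** *Let $c$ be odd, and let $\rho\sigma\in T$, where $\sigma$ has largest priority $c'\le c$. Then $\mathrm{sig}_c(\rho)\ge \mathrm{sig}_c(\rho\sigma)$, strictly if $c'=c$.*

*Proof.* For odd $c''\ge c$, the relation $\rho\sigma\succ_{c''}\rho'$ implies $\rho\succ_{c''}\rho'$. Hence $r_{c''}(\rho)\ge r_{c''}(\rho\sigma)$. If $c'=c$, then $\rho\succ_c\rho\sigma$. ∎

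**Lemma 3.** *Let $C$ be a solution, and let $S(w)$ be the set of end states of the $w$-runs of $C(A)$. If every $S(w)$ is finite and has at most $k$ elements, then Eve wins $G_k$.*

*Proof.* For each $\rho m\in T$, fix a decision in $C(\rho)$ of which $m$ is an outcome. Each $w$-run in $T$ is then a sequence of segments. Call it *rich* if one of these segments is prolific for $S(w')$, where $w'$ is the observation preceding that segment.

*Claim: for each $w$, only finitely many $w$-runs in $T$ are not rich.*

We use induction on $w$. Let $o$ be one more visible event. Fix a non-rich $w$-run $\rho\in T$ and a state $p\in S(wo)$. It suffices to show that finitely many non-prolific segments extend $\rho$, within $T$, to a $wo$-run ending in $p$.

Since (P2) fails, the dates of these segments belong to finitely many classes modulo 1. They also lie in a bounded interval. So the segments use finitely many moves and states. If there were infinitely many such segments, König's lemma would give an infinite silent continuation of $\rho$, each prefix of which is a prefix of one of them. This continuation is accepted and visits finitely many states, so it contains a cycle with even largest priority. Then one of the segments satisfies (P1), a contradiction. The claim follows.

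For $p\in S(w)$, choose a $w$-run $\mathrm{rep}(w,p)\in T$ ending in $p$, as follows. Take a rich one if there is one. Otherwise take one of *largest* signature, which exists by the claim.

We may assume that Adam always jumps with the identity. Indeed, the rules are invariant under warps and $g$ fixes $S$, so after a jump with $g$ Eve can play the images under $g$ of her later choices.

Eve maintains a run $\rho\in T$, with observation $w$, such that the position is $(S(w),s,d)$, the run $\rho$ ends in $s$, and $d\in C(\rho)$. After Adam's move $m$ she chooses $d'\in C(\rho m)$. If $m$ is visible with observation $o$, her cover consists of the last segments of the runs $\mathrm{rep}(wo,p)$ for $p\in S(wo)$, and she marks all the prolific ones. If $m$ is low, this cover is non-empty because $C(A)$ is SNNI.

If Adam jumps, she replaces $\rho$ by the prefix of the relevant $\mathrm{rep}(wo,p)$ that precedes the chosen step. Otherwise she replaces it by $\rho m$. She is never stuck. If there are finitely many jumps, $\rho$ grows into an infinite run of $C(A)$, which gives (W1).

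For (W2), we first show by induction that the thread ending in $p$ contains a marked segment whenever $\mathrm{rep}(w,p)$ is rich. Write $\mathrm{rep}(w,p)=\rho\sigma$, where $\sigma$ is its last segment. Either $\sigma$ is prolific, and so marked, or $\rho$ is rich. In the second case the representative of the end state of $\rho$ is rich too, and the induction hypothesis applies.

Now let $\sigma_1\sigma_2\cdots$ be an infinite unmarked thread. Let $p_n\in S(w_n)$ be the end state of $\sigma_n$, and let $\rho_n=\mathrm{rep}(w_n,p_n)$. No $\rho_n$ is rich, so each has largest signature. We have $\rho_{n+1}=\rho'_n\sigma_{n+1}$ for some $w_n$-run $\rho'_n\in T$ ending in $p_n$.

Suppose that the largest priority occurring infinitely often in the thread is an odd $c$. By maximality and Lemma 2, for all large $n$,

$$\mathrm{sig}_c(\rho_n)\ \ge\ \mathrm{sig}_c(\rho'_n)\ \ge\ \mathrm{sig}_c(\rho_{n+1}),$$

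and the second inequality is strict infinitely often. This is impossible in a well-order. ∎

### C. From a Strategy to a Solution

A controller has to allow the threads of all plays at once. We therefore need to control their limits.

**Definition 7.** A winning strategy $f$ of Eve is *tame* if:

- the segments it proposes have length at most some constant $L$;
- an infinite run is accepted whenever arbitrarily long prefixes of it are runs of unmarked threads of plays of $f$.

**Lemma 4.** *If Eve has a tame strategy $f$ in $G_k$, then there is a solution.*

*Proof.* Let $\sigma_1\cdots\sigma_n$ be a thread of a finite play of $f$. If it is unmarked, call it an *alibi*. Otherwise, replace its first marked segment by any variant of credit at least $n$, and call each result an alibi.

A pair $(\rho,d)$ is *licensed* if $\rho$ is the run formed by the first $i$ moves of an alibi and $d$ is the decision of step $i+1$ of that alibi. We also license the empty run with $d_0$. A run is licensed if it occurs in a licensed pair. Prefixes of licensed runs are licensed.

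A *witness* for a pair $(\rho,d)$ is a finite play of $f$ that has the same observation as $\rho$ and ends in a position $(S,s,d)$, where $s$ is the last state of $\rho$. Every licensed pair has a witness. To obtain it, follow the play that defines the alibi up to the round in which the relevant segment is proposed, and let Adam jump to the relevant step. For a variant of type (P1), this step already occurs in the original segment. For a variant of type (P2), Adam uses the warp that defines the variant.

*The controller.* If $\rho$ is licensed, let $C(\rho)$ be the set of all $d$ such that $(\rho,d)$ is licensed.

Any other run of $C(A)$ has the form $\rho_0m\rho_1$, where $\rho_0$ is its longest licensed prefix. The move $m$ is an outcome of some $d$ such that $(\rho_0,d)$ is licensed. Fix such a $d$ and a witness for $(\rho_0,d)$, depending only on $\rho_0$ and $m$. Continue this play with Adam playing the moves of $m\rho_1$ and always committing. Let $C(\rho_0m\rho_1)$ consist of Eve's last decision.

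By induction on runs, these continuations are legal, $C$ is non-blocking, and every pair $(\rho,d)$ with $\rho$ a run of $C(A)$ and $d\in C(\rho)$ has a witness. Moreover, the run of each alibi is a run of $C(A)$.

*$C(A)$ is SNNI.* Let $\rho m$ be a run of $C(A)$, where $m$ is a low outcome of $d\in C(\rho)$. Extend a witness for $(\rho,d)$ by letting Adam play $m$ and commit. The cover is non-empty, so there is a thread with the observation of $\rho m$. An alibi obtained from this thread gives the required clean run.

*Every infinite run $\rho$ of $C(A)$ is accepted.* If some prefix of $\rho$ is not licensed, then a suffix of $\rho$ is played by Adam in a play of $f$ with finitely many jumps, and (W1) applies. Otherwise every prefix of $\rho$ is a prefix of the run of an alibi. There are two cases.

First, suppose that $\rho$ has infinitely many visible moves. Cut it after each of them, so that $\rho=\tau_1\tau_2\cdots$. Fix $j$, and take $n>j$ larger than the credits of $\tau_1,\dots,\tau_j$. An alibi extending $\tau_1\cdots\tau_n$ has at least $n$ segments. Its replaced segment, if there is one, has credit at least $n$, and so is not among the first $j$. Hence $\tau_1\cdots\tau_j$ is the run of an unmarked thread. As $j$ is arbitrary and $f$ is tame, $\rho$ is accepted.

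Second, suppose that $\rho$ has finitely many visible moves. Let $\nu$ be the infinite silent suffix that follows them. Each prefix of $\nu$ longer than $L$ begins a variant of type (P1). The priorities of this variant form a word $\alpha\beta^r\gamma$, where $|\alpha\beta\gamma|\le L$ and the largest letter of $\beta$ is even. One triple $(\alpha,\beta,\gamma)$ serves for infinitely many prefixes. So the priorities of $\nu$ form the word $\alpha\beta^\omega$, and $\rho$ is accepted. ∎

## V. Low Parts of Bounded Width

### A. Solving the Game

In this subsection $A$ includes the state of $P$, $|A|$ is its size, and $D$ is the number of priorities.

**Lemma 5.** *For finite $k$, the winner of $G_k$ can be computed in time $2^{\mathrm{poly}(k,\,D,\,|X|,\,\log(|A|M))}$. If Eve wins, she has a tame strategy.*

*Proof.* We first split Eve's choice of a cover into small moves. Sets of states are now listed as tuples. Instead of a cover, Eve announces $S'$ and a *summary*. For each state of $S'$, the summary gives the index in $S$ of the first state of its segment, the priority of this segment, and whether it is marked.

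Adam may commit, or *dispute* one state of $S'$. In a dispute, Eve plays the segment step by step, and Adam may jump to each step as it is played. Eve wins if she completes a segment that agrees with her announcement. She loses if the segment disagrees with it or never ends.

Agreement is checked along the way. We store the largest priority seen so far. Condition (P2) is tested on a single move. For (P1), Eve designates a state, which is stored together with the largest priority seen since.

A winning strategy for $G_k$ gives one for this refined game. Conversely, a winning strategy for the refined game gives one for $G_k$: Eve proposes the segments that she would play if Adam disputed them and never jumped.

A position of the refined game contains $O(k)$ states and $\ell=O(k(|X|+1))$ dates, all in an interval of length $M+2$. There are thus $(|A|\,M\,D\,\ell)^{O(\ell)}$ orbits of positions, and the moves between orbits can be enumerated. Label moves by the priority of Adam's move, by the kind of his choice, and by the summary when he commits. Being in the same orbit is a bisimulation that preserves these labels, and the winning condition depends only on the labels. So the refined game and its finite quotient have the same winner, and strategies of the quotient lift to the refined game.

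A non-deterministic Büchi automaton with $O(kD)$ states recognizes the label sequences won by Adam. It guesses an endless dispute, a violation of (W1), or an unmarked thread together with its dominant odd priority. Determinization [22] gives a parity automaton with $2^{O(kD\log (kD+1))}$ states and $O(kD)$ priorities. Its product with the quotient is a finite parity game $H$. Parity games are positionally determined, and a game with $V$ vertices and $c$ priorities can be solved in time $V^{O(c)}$ [14], [24]. This gives the time bound.

Suppose that Eve wins. Fix a positional winning strategy in $H$, and let $f$ be a lift of it to $G_k$. A dispute without a jump cannot repeat a vertex of $H$, since Adam could then make it last forever. So the segments of $f$ have bounded length.

Now let $\rho=\tau_1\tau_2\cdots$ be an infinite run such that each $\tau_1\cdots\tau_n$ is the run of an unmarked thread of some play of $f$. Let $V_n$ be the set of pairs $(v,i)$ for which there is such a play that reaches the vertex $v$ of $H$ just after its $n$-th commitment, with the thread ending in the $i$-th state of $S$. Join an element of $V_n$ to an element of $V_{n+1}$ if a single such play and thread passes through both.

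Each $V_n$ is finite and non-empty, and each element of $V_{n+1}$ is joined to an element of $V_n$. König's lemma gives an infinite chain. Concatenating the corresponding pieces of plays gives an infinite path of $H$ that follows the positional strategy. The labels of this path describe an infinite unmarked thread whose $n$-th segment has the priority of $\tau_n$. By (W2), $\rho$ is accepted. Thus $f$ is tame. ∎

Lemmas 3, 4 and 5 give the main result.

**Theorem 1.** *There is an algorithm that takes any TA $A$ with a parity objective and an integer $k\ge1$, runs in time $2^{\mathrm{poly}(k,\,D,\,|X|,\,\log(|A|M))}$, and answers:*

- *"yes" if there is a solution of width at most $k$;*
- *"no" if there is no solution.*

*In particular, it decides the Live-CP when $A$ has width at most $k$. With the answer "yes" it returns a finite strategy, which defines a solution as in Lemma 4.*

### B. Complexity

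**Theorem 2.** *For the classes of Lemma 1, the Live-CP is complete for the complexity classes given in Table I.*

| Low part | Parity automaton | LTL formula |
|---|---|---|
| (a) deterministic (*dTA*) | EXPTIME | 2EXPTIME |
| (b) action-determined resets; also finite automata | EXPTIME | 3EXPTIME |
| (c) integer resets | 2EXPTIME | 3EXPTIME |
| (d) strongly non-Zeno, no silent reset | 2EXPTIME | 3EXPTIME |

*Table I. Complexity of the Live-CP for classes of bounded width.*

*Proof.* The upper bounds follow from Theorem 1, Lemma 1 and the size of the parity automaton for an LTL formula. The lower bounds in row (a) hold without high actions: they are those of timed safety games [25] and of LTL synthesis [26].

For the other rows we simulate an alternating Turing machine, detecting errors in the style of [27]. Alternating polynomial, exponential and doubly exponential space are equal to EXPTIME, 2EXPTIME and 3EXPTIME respectively [28].

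*A game on words.* Fix an alternating machine that always halts, and an input $u$. Write configurations as words of length $N\ge3$ that start with a separator. We assume that a bit selects the successor of each configuration, and that halting configurations repeat forever.

In each round, the environment gives a letter $\alpha$, consisting of a cell content and a bit, and the controller answers with a bit $\beta$. In a correct computation, the content at position $i+N$, for $i\ge1$, is a fixed function of the rounds $i-1$, $i$ and $i+1$. This function uses the controller's bit at an existential head and the environment's bit at a universal one.

A deterministic automaton $B$ reads the rounds together with an extra bit, the *pulse*. At each pulse it compares the content with the one predicted from the rounds around the previous pulse. If there is a pulse at position $0$, it also checks that the positions up to the next pulse spell the initial configuration followed by a separator. Once a check fails, $B$ stays alive forever. If it reads a rejecting state before that, it dies. The size of $B$ is polynomial in $|u|$ and does not depend on $N$.

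Call a sequence of rounds *plausible* if $B$ survives it for some *phase* $\phi$, the pulses being at the positions congruent to $\phi$ modulo $N$. The first error of the environment is detected with a suitable phase. On a correct computation that reaches a rejecting state, $B$ dies with every phase. Hence the controller can keep all prefixes plausible iff the machine accepts $u$.

*The plant.* From the initial location, an uncontrollable low action $b$ leads to a *low branch*, and an uncontrollable high action followed by $b$ leads to a *high branch*. Both branches repeat three low actions: an uncontrollable $\alpha$, a controllable $\beta$ and a controllable action *go*.

The low branch chooses a phase non-deterministically, runs $B$, and offers *go* only while $B$ is alive. As an alternative to *go*, it always offers a controllable low action *quit*, which leads to a sink with a low loop. The high branch has no *quit*. The objective is trivial.

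If the machine accepts, the controller plays a winning strategy in both branches and quits only when it must. This is a solution. Conversely, a solution defines a strategy in the high branch. By SNNI, each finite play of this strategy is matched by a clean run that plays *go* in every round, so the play is plausible. It remains to generate the pulses.

*Polynomial $N$.* A counter modulo $N$ in the locations suffices. This gives EXPTIME-hardness for finite automata.

*Exponential $N$.* Let each round, and each loop in the sink, take exactly one time unit. The first pulse is chosen non-deterministically among the first $N$ rounds. A clock is reset at each pulse and triggers the next one when it equals $N$. The plant belongs to classes (c) and (d), which gives 2EXPTIME-hardness.

*The case $N=2^{2^n}$, with LTL.* Stretch each round over a *block* of $2^n$ *stages*, of which only the last contributes its $\alpha$ and $\beta$. A stage consists of $\alpha$, then $\beta$, then a fixed number of uncontrollable moves with one and the same low label, and finally *go* or *quit*. The action *go* is now always offered, and the high branch still has no *quit*. In place of $\alpha$, the environment may play a low action *stop*, which leads to the sink.

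In the low branch, the equally labelled moves are non-deterministic. Their targets record an address $a_1\cdots a_n$, a bit $v$, a carry $c$ and a state of $B$. The bits $v$ of a block spell a number below $N$, least significant bit first. Let *end* mean that the address is maximal.

The objective constrains only clean runs. It requires the following at each stage that ends with *go*:

- the address is the number of the stage modulo $2^n$;
- $c$ holds iff $v$ held at all earlier stages of the block;
- the state of $B$ is alive, and is updated exactly at the ends of blocks, with pulse $v\wedge c$.

These conditions relate consecutive stages, so they have LTL formulas of polynomial size.

The number spelled by $v$ must also increase by one, modulo $N$, from each block to the next. This is checked only at the stage preceding a *stop*. Reading formulas stage by stage, put

$$[p]=go\ \mathsf U\ (go\wedge p\wedge \mathsf X\,stop),$$

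$$\xi=(go\wedge\neg end)\ \mathsf U\ \Big(go\wedge end\wedge \mathsf X\big((go\wedge\neg end)\ \mathsf U\ (go\wedge \mathsf X\,stop)\big)\Big).$$

The formula $[p]$ says that $p$ holds at the stage preceding *stop*, and $\xi$ says that this stage lies in the next block. We require

$$\mathsf G\Big(\xi\wedge\bigwedge_{i=1}^n(a_i\leftrightarrow[a_i])\ \rightarrow\ \big([v]\leftrightarrow(v\oplus c)\big)\Big).$$

Stages have a fixed length, so these formulas translate into formulas on moves of polynomial size.

The environment can play *stop* after any *go*. So, under any solution, the counter is correct along every clean run up to its last *go*. Its initial value is the phase. As before, a solution therefore yields a winning strategy in the game on words. Conversely, given such a strategy, the controller plays it in both branches. In the low branch it quits as soon as the recorded data are wrong or $B$ dies. This is a solution.

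We obtain 3EXPTIME-hardness for finite automata, and so for classes (b) and (c). Letting each stage, and each loop in the sink, last one time unit gives it for class (d). ∎

## VI. Low Parts with One Clock

Say that $A$ is *low one-clock* if its low part has no silent edge and tests and resets only one clock $x$. The rest of $A$ may use any number of clocks. Such low parts may have unbounded width and cannot be determinized in general, although inclusion in their languages is decidable [16].

### A. Safety Objectives

An objective is a *safety* objective if every sequence violating it has a finite prefix all of whose extensions violate it.

**Theorem 3.** *For low one-clock TA and ω-regular safety objectives, the Live-CP is decidable. It is not primitive recursive, even for the trivial objective.*

*Proof.* Remove all decisions from the states in which $P$ has an empty residual language, and give every move priority $0$. This does not change the solutions.

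The low part has no silent edge, so all sets $S(w)$ are finite and all segments have length one. Every winning strategy of Eve is then tame. By Lemmas 3 and 4, there is a solution iff Eve wins $G_\infty$, that is, iff she can avoid being stuck.

Up to warps, each choice in a round has finitely many possibilities, and they can be computed. Let the *rank* of a position be the least $n$ such that Adam can leave Eve stuck within $n$ rounds, or $\infty$ if there is none. By finite branching, Adam wins from a position iff its rank is finite.

The rank is invariant under warps. It does not decrease when $S$ is enlarged. Indeed, Eve can ignore the additional states: Adam gains no new jump, and a commitment leads to the same position as before.

We now encode positions as words, following [16]. The states of $S$ differ only in their location and in their $x$-stamp. Shift the position by an integer so that the date of $s$ lies in $[0,1)$. All its dates then lie in $[-M,1]$. Apart from the $x$-stamps of $S$, each date has one of boundedly many *roles*: a stamp of $s$, the date of $d$, or a stamp common to all states of $S$. We add a role for the constant $0$.

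List the fractional parts of these dates in increasing order. For each one, write the letter that records:

- the roles with this fractional part, with their integer parts;
- the pairs (location, integer part) of the states of $S$ whose $x$-stamp has this fractional part.

A *header* records the location of $s$, the action of $d$, which roles occur, and the locations of the states of $S$ whose $x$-stamp is $\bot$. There are finitely many letters and headers.

Write $\pi\preceq\pi'$ if the positions $\pi$ and $\pi'$ have the same header and the word of $\pi$ is a subword of that of $\pi'$. The embedding then extends to a warp that maps $\pi$ to $\pi'$ with some states of $S$ removed. So $\mathrm{rank}(\pi)\le\mathrm{rank}(\pi')$. By Higman's lemma [29], every infinite sequence of positions contains $\pi_i\preceq\pi_j$ with $i<j$.

Unfold the game, up to warps, into a tree. Stop a branch, and declare Eve the winner, when it reaches a position $\pi'$ with $\pi\preceq\pi'$ for some earlier position $\pi$ of that branch. The tree is finite by König's lemma, so its winner can be computed.

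If Adam wins in this tree, he wins $G_\infty$. Conversely, if he wins $G_\infty$, he can make the rank decrease in every round. He then never reaches a stopped leaf, and so wins in the tree. This proves decidability.

For the lower bound, universality of one-clock TA is not primitive recursive [30]. Take all actions uncontrollable, and use the initial branching from the proof of Theorem 2, at date $0$. The high branch generates every timed word followed by an end marker. The low branch generates every timed word without the marker, and also the words accepted by the given automaton followed by the marker. This plant has a solution iff the automaton is universal. ∎

### B. Time Divergence and Reachability

The simplest liveness requirements destroy this decidability.

**Theorem 4.** *For low one-clock TA, the Live-CP is undecidable when the objective is time divergence. It is also undecidable when the objective is to reach a set of locations.*

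*Proof.* It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane [31]. Call a *row* a non-empty finite sequence of tiles whose east and west colours match cyclically.

The tiles and a separator $\#$ are controllable low actions. For each colour $c$ there is an uncontrollable low action $check_c$. At date $0$, an uncontrollable low action $b$ leads to the low branch, and an uncontrollable high action followed by $b$ leads to the high branch. Invariants prevent time from passing before $b$.

The *high branch* has clocks $x$ and $y$, and the invariant $y\le1$. Its locations ensure that the controllable actions spell rows separated by $\#$.

- A tile has guard $x>0\wedge y<1$ and resets $x$.
- The action $\#$ is available only after a complete row. It has guard $y=1$ and resets both clocks.
- In every row but the first, after a tile with south colour $c$, the action $check_c$ is available with guard $x=0$. It leads to a sink that has no edge and no invariant.

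The *low branch* starts in a location that loops on all tiles and on $\#$. On a tile with north colour $c$, it may also reset $x$ and move to a location $m_c$. This location loops on all tiles and on $\#$, and has an edge $check_c$ to the sink with guard $x=1$.

For the reachability objective, the target consists of the low branch, the sink, and the locations of the high branch after the first $\#$.

Suppose there is a periodic tiling, with horizontal period $n$. In both branches, the controller plays the $j$-th tile of row $i\ge0$ at date $i+j/(n+1)$, and plays $\#$ at each positive integer date. It chooses $\lambda$ to wait for each tick, before $b$, and in the sink.

Every infinite run is time-divergent and reaches the target. A high run without a check is matched by the run that stays in the first location of the low branch. A high run whose check follows a tile at date $t$ is matched by the run that moves to $m_c$ on the tile at date $t-1$. So this controller is a solution for both objectives.

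Conversely, take a solution for either objective. In the high branch every decision has an outcome that is not a check, so there is an infinite run in this branch without checks. By the objective, this run completes its first row, which is therefore finite. Row $i$ is played at distinct dates in $(i,i+1)$.

After a tile of row $i+1$ with date $t$ and south colour $c$, the environment can play $check_c$ at once. By SNNI, some clean run has the same observation. So row $i$ has a tile with north colour $c$ at date $t-1$.

It follows that the sets of fractional parts of the dates of successive rows are finite, non-empty and decreasing. In particular, the run completes infinitely many rows, and these sets are eventually constant. From then on, consecutive rows have the same length and match vertically. Two of these rows are equal, which gives a doubly periodic tiling. ∎

## VII. Conclusion and Future Work

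We have shown that non-interference and ω-regular liveness can be enforced together, decidably, when the low part of a timed system has bounded width. The rest of the system needs no restriction. For low parts with one clock and no silent edge, safety is still decidable, but time divergence and reachability are not. Table II summarizes the situation, and Table I gives the complexities.

| Low part | Safety objectives | ω-regular objectives |
|---|---|---|
| Known bounded width | decidable (Theorem 1) | decidable (Theorem 1) |
| One clock, no silent edge | decidable (Theorem 3) | undecidable (Theorem 4) |
| Arbitrary | undecidable, as verification is [1], [3] | undecidable |

*Table II. Summary of the results for the Live-CP.*

The controller of Lemma 4 is defined from a finite strategy, but it is not in general a finite-state device, and Example 2 shows that this cannot be avoided. We leave open how to decide whether some solution can be implemented by a deterministic timed automaton. A second question is whether Theorem 1 still holds when the set of delays allowed by the controller must be closed, as under the instant-by-instant convention of Remark 1.

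## References

[1] G. Benattar, F. Cassez, D. Lime, O. H. Roux. Control and synthesis of non-interferent timed systems. arXiv:1207.4984, 2012.

[2] R. Focardi, R. Gorrieri. Classification of security properties (Part I: Information flow). FOSAD, 2001.

[3] G. Gardey, J. Mullins, O. H. Roux. Non-interference control synthesis for security timed automata. ENTCS 180(1), 2007.

[4] J. Arcile, É. André. Timed automata as a formalism for expressing security: A survey on theory and practice. arXiv:2206.03445, 2022.

[5] É. André, M. Duflot, L. Laversa, E. Lefaucheux. Execution-time opacity control for timed automata. arXiv:2409.10336, 2024.

[6] S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478, 2026.

[7] É. André, S. Dépernet, E. Lefaucheux. Buffered control for opacity in timed automata. arXiv:2606.28170, 2026.

[8] J. Dubreil, P. Darondeau, H. Marchand. Supervisory control for opacity. IEEE Trans. Automatic Control 55(5), 2010.

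[9] B. Finkbeiner, C. Hahn, P. Lukert, M. Stenger, L. Tentrup. Synthesizing reactive systems from hyperproperties. arXiv:1905.13511, 2019.

[10] B. Bonakdarpour, B. Finkbeiner. Controller synthesis for hyperproperties. arXiv:2101.08880, 2021.

[11] O. Kupferman, O. Leshkowitz, N. Shamash Halevy. Synthesis with privacy against an observer. arXiv:2411.08635, 2024.

[12] J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. RAIRO ITA 36(3), 2002.

[13] C. Baier, N. Bertrand, P. Bouyer, T. Brihaye. When are timed automata determinizable? ICALP, 2009.

[14] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS, 1991.

[15] D. Kähler, T. Wilke. Complementation, disambiguation, and determinization of Büchi automata unified. ICALP, 2008.

[16] J. Ouaknine, J. Worrell. On the language inclusion problem for timed automata: Closing a decidability gap. LICS, 2004.

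[17] R. Mayr. Undecidable problems in unreliable computations. Theoretical Computer Science 297, 2003.

[18] S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.

[19] R. Alur, D. L. Dill. A theory of timed automata. Theoretical Computer Science 126(2), 1994.

[20] L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR, 2003.

[21] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. Information and Computation 115(1), 1994.

[22] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LMCS 3(3), 2007.

[23] M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP, 2012.

[24] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science 200, 1998.

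[25] T. A. Henzinger, P. W. Kopke. Discrete-time control for rectangular hybrid automata. Theoretical Computer Science 221, 1999.

[26] R. Rosner. Modular synthesis of reactive systems. PhD thesis, Weizmann Institute of Science, 1992.

[27] A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. SWAT, 1972.

[28] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. Journal of the ACM 28(1), 1981.

[29] G. Higman. Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) 2, 1952.

[30] S. Lasota, I. Walukiewicz. Alternating timed automata. ACM Trans. Computational Logic 9(2), 2008.

[31] Yu. Sh. Gurevich, I. O. Koryakov. Remarks on Berger's paper on the domino problem. Siberian Mathematical Journal 13, 1972.
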